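# Nonparametric Importance Sampling for Multi-Server Queues with Arbitrary Service Times

Claude

*Autonomous unpublished manuscript*

*Extended Abstract.* Provably efficient estimators of rare overflow probabilities in queues have been built for one class of tails at a time. This article shows that no assumption on the service times is needed. We consider open networks of multi-server stations with Poisson input, random routing and feedback, and construct a state-dependent proposal from logarithmically binned histograms. The estimator is unbiased, and its relative variance per sample can be made arbitrarily small. For a fixed number of servers, the cost is polynomial in the simulation horizon and in the logarithm of the reciprocal probability, uniformly over all service time distributions. For the M|G|$m$ queue we also remove the horizon. The key is a distribution-free bound on the sensitivity of the overflow probability to the load. It implies that, for fixed $m$, the probability $p$ of reaching level $K$ in a busy period can be computed to relative error $\varepsilon$ in time polynomial in $K$, $1/\varepsilon$ and $\log(1/p)$. Neither stability nor a finite mean is required. Finally, the finite horizon problem is shown to be NP-hard when the number of servers grows, and already for two servers when the arrivals are also arbitrary.

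## 1. INTRODUCTION

Importance sampling (IS) estimates a small probability $p=\mathbf E_P[\varphi]$, where $\varphi$ is the indicator of a rare event, by

$$\hat p=\frac1N\sum_{i=1}^N\varphi(\mathbf x^i)\,\frac{dP}{dP^*}(\mathbf x^i),$$

with $\mathbf x^1,\dots,\mathbf x^N$ drawn from a proposal $P^*$. The optimal proposal is $P(\,\cdot\mid\varphi=1)$, and the task is to approximate it by a distribution that can be sampled. In the standard queueing example, $\mathbf x$ lists the interarrival and service times, and $\varphi$ indicates that the number of customers reaches $K$ before the system empties.

The usual approach first finds the most likely way to overflow and then builds a proposal that imitates it. For light tails, exponential twisting is efficient in the GI|GI|$m$ queue (Sadowsky 1991), but it can fail for two stations in series (Glasserman and Kou 1995). State-dependent proposals repair this for Jackson networks (Dupuis et al. 2007; Blanchet 2013) and for tandem queues with bounded service times (Buijsrogge et al. 2019). Blanchet and Lam (2014) treat loss systems with many servers.

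Heavy tails call for different proposals. These are available for the single server waiting time (Blanchet and Glynn 2008) and, under regular variation, for two servers and for fluid networks (Blanchet et al. 2008; Chen et al. 2019). For Weibull service times and several servers, even the logarithmic asymptotics involve a delicate optimization over the number and sizes of the large jobs (Bazhba et al. 2019). Each of these results presupposes a class of tails, which data rarely identify.

Nonparametric importance sampling (NIS) aims to dispense with such prior analysis (Zhang 1996; Kim et al. 2000). Neddermeyer (2009) applied it to a spam filter with one or two servers, Poisson arrivals, and a service time distribution that fitted no parametric model. His proposal was state-independent and was assessed empirically. He named state-dependent NIS as the next step. The underlying question is whether one scheme can be efficient for every service time distribution.

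This article gives a positive answer for any fixed number of servers. Theorem 1 covers all open networks with Poisson input over a finite horizon, and Theorem 3 covers a single station with renewal input. Theorems 4 and 5 treat the M|G|$m$ busy period without a horizon. This is the hardest part, because an overflowing busy period can be far too long to simulate. Theorem 6 marks the limits of the approach. We know of no earlier efficiency guarantee for a multi-server waiting line that is uniform in the service time distribution.

Several tools are borrowed. Sampling from a rounded superset of an event by dynamic programming is Dyer's (2003) method for counting knapsack solutions. The monotonicity of Jackson-type networks is classical (Baccelli and Foss 1994), as is the likelihood ratio for a change of Poisson rate (Reiman and Weiss 1989). Phase-type approximations on many time scales appear in Feldmann and Whitt (1998) and Bladt et al. (2015). Random assignment of customers to servers has been used to find empty periods in perfect simulation (Connor and Kendall 2015). The new element is the control of the *relative* error uniformly over all distributions.

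Section 2 introduces the NIS algorithm for networks, and Section 3 treats busy periods of unrestricted length. Section 4 discusses parameter selection and computational limits, and Section 5 concludes. The proofs are in the appendices. Throughout, $C$ is an absolute constant that may change from line to line.

## 2. NONPARAMETRIC IMPORTANCE SAMPLING FOR NETWORKS

Consider $J$ first-come-first-served (FCFS) stations with unlimited waiting rooms. Station $j$ has $m_j$ servers, and $c=m_1+\dots+m_J$. The network starts empty, and customers arrive at times $A_1=0$ and $A_{k+1}=A_k+t_k$. The $k$th service begun at station $j$ lasts $s_{j,k}$.

Routing decisions are drawn independently from fixed probabilities. One decision gives the first station of the $k$th arriving customer. Another gives the destination, a station or the exit, of the $k$th completion at station $j$. The input $\mathbf x$ consists of all times and decisions. An *event* is an external arrival or a service completion, and completions come first in a tie.

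Let $D_j(i)$ be the number of completions at station $j$ by time $A_i$. Let $Q_i$ be the number of customers in the network just after arrival $i$. For given routing, $Q_i$ is nonincreasing in the $D_j(i)$. For $2\le K\le n$, put $\varphi(\mathbf x)=1$ if there is an $i$ with

$$Q_i\ge K,\qquad Q_2,\dots,Q_i\ge2,\qquad i+\sum_jD_j(i)\le n,\tag{1}$$

and put $\varphi(\mathbf x)=0$ otherwise. Then $p_{K,n}=\mathbf E[\varphi]$ is the probability that the first busy period overflows within $n$ events. The unrestricted probability is $p_K=\lim_np_{K,n}$.

A simulation of the network keeps at most $c+1$ clocks: the remaining service times and the time to the next arrival. Fix a grid $\{0,u_0,u_1,\dots,u_B,\infty\}$ with $u_i=u_0(1+h)^i$. In the *rounded network*, after every event all service clocks are rounded up to the grid and the arrival clock is rounded down.

The state $y$ of the rounded network consists of the clocks, the number of events, and the numbers of arrivals and completions at each station. It evolves as a finite Markov chain. A step is determined by an outcome $z$, which consists of one routing decision and the grid bins of at most two newly started times. The probability $P(z\mid y)$ is a product of a routing probability and histogram masses. We write $y_z$ for the next state and $y_0$ for the state before the first arrival. The chain stops at overflow, at emptying, or after $n$ events.

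---

**Algorithm 1 – State-Dependent Nonparametric Importance Sampling**

*Step 1: Proposal construction*

- Compute the histograms of the interarrival and service time distributions on the grid.
- In stopped states set $V=1$ after overflow and $V=0$ otherwise. Compute $V(y)=\sum_zP(z\mid y)V(y_z)$ backwards in the number of events. Put $\bar p=V(y_0)$.

*Step 2: Importance sampling*

- **For $i=1,\dots,N$:** Run the chain with the probabilities $P(z\mid y)V(y_z)/V(y)$. Draw each time by inversion from its own distribution restricted to the selected bin. Draw any further inputs from their original distributions. Call the result $\mathbf x^i$.
- Evaluate $\hat p^{\text{NIS}}=\bar p\,N^{-1}\sum_{i=1}^N\varphi(\mathbf x^i)$ on the exact network. (If $\bar p=0$, return zero without sampling.)

---

We count an arithmetic operation, a uniform random number, and an evaluation of a distribution function or its inverse as one operation each.

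**Assumption 1** All inputs are independent, and service times are positive and finite. Their distributions are otherwise arbitrary and may depend on both $j$ and $k$.

**Assumption 2a** The interarrival times are exponential with rate $\lambda$.

**Theorem 1.** *Suppose Assumptions 1 and 2a hold, and write $p=p_{K,n}$. Let $0<\delta<1$, $0<h\le1/(4n^2)$ and $u_0=h\delta/(4\lambda n^2)$. Let $B$ be minimal with $u_B\ge2n/(\lambda\delta)$. Then*

$$p\le\bar p\le(1+8n^2h)\,p+\delta .$$

*The estimator is unbiased, and*

$$\mathbf E[(\hat p^{\text{NIS}}-p)^2]\le\frac{p^2}{N}\Big(8n^2h+\frac\delta p\Big).$$

*Proof.* See Appendix A.

The bound does not involve the service time distributions, for the following reason. Rounding on a logarithmic grid stretches all service times by a small factor. After a change of the time unit, this is a small increase of the arrival rate, whose likelihood ratio is bounded.

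**Corollary 2.** *Under the assumptions of Theorem 1 the following holds.*

*(i) Let $0<\varepsilon\le1/2$ and $h=\varepsilon/(8n^2)$. Then Step 1 takes at most $(n\varepsilon^{-1}\log(e/\delta))^{Cc}$ operations, and one sample takes $\mathcal O(nc\log B)$. If $\delta\le\varepsilon p$, the relative variance of one sample is at most $2\varepsilon$.*

*(ii) Fix the network, $K$ and $n$, and let $h=\delta=N^{-1/(c+4)}$ with $N\to\infty$. Then Step 1 takes $o(N)$ operations and the mean square error is $\mathcal O(N^{-1-1/(c+4)})$.*

*Proof.* See Appendix B.

Thus NIS beats the Monte Carlo rate for this discontinuous integrand, with an exponent that depends on the number of servers and not on the dimension of the integral. Moreover, the samples with $\varphi(\mathbf x^i)=1$ are exact draws from the optimal proposal.

At a single station the arrivals need not be Poisson, if a constant may depend on the distributions.

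**Assumption 2b** There is one station with $m<K$ servers and no feedback. The service times are identically distributed. So are the interarrival times, which have mean one. For some $a>0$ and $0<\Delta\le1$ we have $\beta=P(s\ge ma+\Delta)\,P(t\le a)>0$.

The last condition only excludes a trivial case. If it fails, then $s\le mt$ almost surely, nobody waits, and $p_K=0$.

**Theorem 3.** *Suppose Assumptions 1 and 2b hold. Let $h=\Delta/(16n^4)$ and $u_0=\Delta/(4n^2)$, and let $B$ be minimal with $u_B\ge2n^2$. Then $\hat p^{\text{NIS}}$ is unbiased for $p_{K,n}$, Step 1 takes at most $(n/\Delta)^{Cm}$ operations, and*

$$\operatorname{Var}[\hat p^{\text{NIS}}]\le\frac{4n^2\beta^{-m}}{N}\,p_K^2 .$$

*Proof.* See Appendix A.

So for every fixed GI|GI|$m$ queue with finite mean interarrival time, the effort is polynomial in the length of the busy periods that account for $p_K$, however small $p_K$ is.

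## 3. BUSY PERIODS OF UNRESTRICTED LENGTH

We now consider the M|G|$m$ queue: one station without feedback, $m<K$ servers, Poisson arrivals, and a common service time distribution $G$ on $(0,\infty)$. We write $p_K(\lambda)$ to show the arrival rate. For $m=1,2$ this is the quantity studied by Neddermeyer (2009).

A polynomial horizon need not suffice here. As an illustration, take two servers and $\lambda=1$. Let a service last $1/2$, except that with probability $q=2^{-\sqrt K}$ it lasts $q^{-2}$. One server copes with the short jobs. The natural route to overflow is therefore through two long jobs, which arrive about $1/q$ customers apart.

The likelihood ratio argument behind Theorem 1 is useless on such a horizon. The following result replaces it.

**Theorem 4.** *For every $G$, all $1\le m<K$, $\lambda>0$, $\gamma\ge1$ and $0<\delta<1$,*

$$p_K(\gamma\lambda)+\delta\le\gamma^{S}\big(p_K(\lambda)+\delta\big),\qquad\text{where } S=K^{Cm^2}\log^{m+1}(e/\delta).$$

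*Proof.* See Appendix A.

For fixed $m$, no service time distribution can thus make the overflow probability jump within a superpolynomially narrow range of loads. The proof shows that only polynomially many customers are needed for the overflow, however long the busy period is.

Theorem 4 allows us to replace each service time by a random time that is close to it in relative terms. We use a ladder with rungs $v_i=u_0((1+h)^i-1)$, $0\le i\le B$. A job on rung $i$ moves to rung $i-1$ after an exponential time with mean $v_i-v_{i-1}$, and it is finished on rung $0$. The ladder does not depend on $G$.

---

**Algorithm 2 – Histogram Approximation of the Overflow Probability**

*Step 1: Histogram*

- Put $g_i=G(v_i)-G(v_{i-1})$ for $1\le i<B$, and $g_B=1-G(v_{B-1})$.

*Step 2: Evaluation*

- Form the queue in which each service starts on rung $i$ with probability $g_i$. The number of customers and the rungs of the busy servers are a Markov chain.
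- Solve the linear equations for the probability $\tilde p$ that this chain, started by one arrival, reaches $K$ customers before it empties.

---

**Theorem 5.** *Let $0<\varepsilon,\delta<1$. There are $h$, $u_0$ and $B$, depending only on $K,m,\lambda,\varepsilon,\delta$, such that for every $G$*

$$|\tilde p-p_K|\le\varepsilon p_K+\delta .$$

*Algorithm 2 then takes at most $(K\log(e/\delta))^{Cm^3}\varepsilon^{-6m}$ operations.*

*Proof.* See Appendix A.

No sampling is involved, and the queue may be unstable or have infinite mean service time. The theorem also says how much must be known about $G$. For fixed $m$, polynomially many histogram masses determine $p_K$ up to a small relative error.

## 4. APPLYING THE ALGORITHMS

### 4.1 Parameter Selection

(i) Apart from the time unit, the grids in Theorems 1 and 5 do not depend on the input distributions. No trial distribution or pilot sample is needed.

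(ii) The choice of $\delta$ requires no prior bound on $p$. For $\varepsilon\le1/2$, start with $\delta=1/2$ and square it until $\bar p\ge2\delta/\varepsilon$. With $h$ as in Corollary 2(i), Theorem 1 then gives $\delta\le\varepsilon p$. The search stops at the latest when $\delta\le\varepsilon p/2$. The same rule applies to $\tilde p$, and then stops at the latest when $\delta\le\varepsilon p_K/5$. In both cases the total cost is polynomial in the logarithm of the reciprocal probability.

(iii) If a service time distribution is a frequency polygon fitted to data, its bin masses and inverse distribution function are explicit (Neddermeyer 2009).

### 4.2 Computational Remarks

Theorem 1 requires Poisson arrivals, and its cost is exponential in the number of servers. Neither restriction can simply be dropped.

**Theorem 6.** *Suppose a randomized algorithm returns, with probability at least $2/3$, a number within $p_{K,n}/2+\delta$ of $p_{K,n}$. Suppose its running time is polynomial in $n$, $\log(1/\delta)$ and the length of the model description. If it does so on either of the following classes, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

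*(i) One station with two servers, deterministic arrival times, and service times that take at most two values, with distributions depending on the customer.*

*(ii) Networks with Poisson input, arbitrarily many single server stations, and one common two-point service time distribution.*

*Proof.* See Appendix B.

By Corollary 2, class (i) becomes tractable once its arrivals are replaced by a Poisson process. The randomness of the arrivals is therefore what permits arbitrary service times.

## 5. CONCLUDING REMARKS

With Poisson input and a fixed number of servers, efficient estimation of overflow probabilities requires neither a class of tails nor knowledge of how overflow occurs. Our bounds are worst case bounds with large exponents, and we have not tested the algorithms numerically. Where a tailored sampler exists, it should be much faster.

Three questions remain open. The sensitivity in Theorem 4 is of order $K$ for the M|M|1 queue, and we know of no example where it is larger. We have not extended Theorem 4 to networks. Finally, Theorem 6 does not decide whether the M|G|$m$ queue can be treated in time polynomial in $m$.

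## APPENDIX A

The function $\varphi$ depends only on $t_1,\dots,t_{n-1}$, the first $n$ service times of each station, and the routing. It is unchanged if all times are multiplied by one constant. It is also unchanged if a service time longer than $A_n$ is replaced by another one longer than $A_n$. The next lemma allows infinite service times and zero interarrival times.

**Lemma A1.** *Let $\mathbf x$ and $\mathbf x'$ have the same routing, and let $\Delta\ge0$. Suppose $s_{j,k}\le s'_{j,k}+\Delta$ for all $j,k$, and $t_k\ge t_k'+n\Delta$ for $k<n$. Then $\varphi(\mathbf x)\le\varphi(\mathbf x')$.*

*Proof.* Let (1) hold for $\mathbf x$ with index $i_0$, and fix $2\le i\le i_0$. It suffices to show that $D_j'(i)\le D_j(i)$ for all $j$. Shift time so that $A_i=A_i'=0$. Drop the customers $i,i+1,\dots$, which does not affect completions by time $0$. The remaining arrivals satisfy $A_k\le A_k'-n\Delta$.

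Let $d_{j,k}$ be the time of the $k$th completion at station $j$. We claim that if $d'_{j,k}$ is the $r$th completion in the whole primed network, with $r\le n$, then

$$d_{j,k}\le d'_{j,k}-(n-r)\Delta .$$

We use induction on $r$. The $l$th service at station $j$ begins as soon as $l$ arrivals and $l-m_j$ completions have occurred there. Consider the $k$ services that give the first $k$ primed completions at $j$. Each began strictly before $d'_{j,k}$, so it was enabled by external arrivals and by some of the first $r-1$ completions.

The same arrivals and completions, with the same destinations, occur at least $(n-r+1)\Delta$ earlier in the unprimed network. Hence the same $k$ services begin at least that much earlier, and end at least $(n-r)\Delta$ earlier. This proves the claim.

Consequently, each of the first $n$ primed completions that occurs by time $0$ also occurs by time $0$ in the unprimed network. The latter has fewer than $n$ completions by then. So the primed network has fewer than $n$ as well, and $D_j'(i)\le D_j(i)$. ∎

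**Proof of Theorem 1.** Rounding a running clock changes the total length of that service or interarrival time. Until it stops, the rounded network is therefore the exact network on a modified input $\bar{\mathbf x}$, with $\bar s\ge s$ and $\bar t\le t$. Times that were never started are left unchanged. Put $\bar\varphi(\mathbf x)=\varphi(\bar{\mathbf x})$. Then $\bar p=\mathbf E[\bar\varphi]$, and Lemma A1 gives $\varphi\le\bar\varphi$.

A path of the chain specifies some routing decisions and the bins of some times, and nothing else. The factors $V(y_z)/V(y)$ telescope. Hence Step 2 samples from $P(\,\cdot\mid\bar\varphi=1)$, under which $\varphi$ has mean $p/\bar p$. Thus

$$\mathbf E[\hat p^{\text{NIS}}]=p,\qquad\operatorname{Var}[\hat p^{\text{NIS}}]=p(\bar p-p)/N.\tag{2}$$

So far only Assumption 1 has been used.

Each clock is rounded at most $n$ times and never exceeds its first rounded value. If a time $x\le u_B$ is on the clock, one rounding therefore changes it by at most $hx+u_0$. This gives

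$$\bar s\le(1+nh)s+nu_0\quad(s\le u_B),\qquad\bar t\ge(1-nh)t-nu_0\quad(t\le u_B).\tag{3}$$

Let $F$ be the event that $A_n<u_B$ and that $t_k\ge2nu_0/h$ for all $k<n$. By Markov's inequality and a union bound,

$$P(F^c)\le\frac{n}{\lambda u_B}+\frac{2\lambda n^2u_0}{h}\le\delta .$$

On $F$ we have $\bar t_k\ge(1-2nh)t_k+n^2u_0$ for $k<n$. Apply Lemma A1 to $\bar{\mathbf x}$ with $\Delta=nu_0$ and $t'=(1-2nh)t$. Take $s'=(1+nh)s$ for $s\le u_B$, and $s'=\infty$ otherwise. Since $A_n<u_B$, the infinite values can afterwards be replaced by $(1+nh)s$. Rescaling time gives

$$\bar\varphi(\mathbf x)\le\varphi(t/\gamma,s)\quad\text{on }F,\qquad\gamma=\frac{1+nh}{1-2nh}\le e^{4nh}.$$

The density of $t_k/\gamma$ is at most $\gamma$ times that of $t_k$. Hence $\bar p\le\gamma^np+\delta\le(1+8n^2h)p+\delta$, and (2) completes the proof. ∎

**Proof of Theorem 3.** The operation count follows from (6) in Appendix B. By (2) it remains to show that $\bar p\le4n^2\beta^{-m}p_K$.

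Put $\theta=\Delta/(2n)$. As $u_B\le4n^2$, we have $nhu_B+nu_0\le\theta$. Define $\mathbf x'$ by $t_k'=(\min(t_k,u_B)-\theta)^+$, with $s_k'=s_k+\theta$ if $s_k\le u_B$ and $s_k'=\infty$ otherwise. The argument for (3) and Lemma A1 give $\bar\varphi(\mathbf x)\le\varphi(\mathbf x')$.

The event $F=\{t_k\le2n\text{ for all }k<n\}$ has probability at least $1/2$. Since $\varphi(\mathbf x')$ is nonincreasing in each $t_k$,

$$\bar p\le\mathbf E[\varphi(\mathbf x')\mid F]\le2\,\mathbf E[\varphi(\mathbf x')\mathbf 1_F].$$

On $F$ we have $A_n<u_B$, so infinite $s_k'$ may be replaced by $s_k$. Let $b_k$ be the start of the $k$th service and $W_k=b_k-A_k$ the waiting time. If $\varphi(\mathbf x')=1$, then for some $K\le i\le n$ customer $k=i-(K-m-1)$ is still waiting at time $A_i'$. That is, $b_k'>A_i'$.

Now $b_k$ is the later of $A_k$ and the $(k-m)$th completion, so induction gives $b_k'\le b_k+n\theta$. Also $A_i'\ge A_i-n\theta$. Therefore

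$$\bar p\le2\sum_{i=K}^nP(W_k+\Delta>A_i-A_k).$$

Independently of $W_k$, with probability $\beta^m$ we have $s_l\ge ma+\Delta$ and $t_l\le a$ for $l=k,\dots,k+m-1$. One of these $m$ customers must finish before customer $k+m$ starts, so in this case $W_{k+m}\ge W_k+\Delta$. A waiting time is independent of later interarrival times, and hence

$$\beta^mP(W_k+\Delta>A_i-A_k)\le P(W_{k+m}>A_{i+m}-A_{k+m})\le P(Q_{i+m}\ge K)\le2np_K .$$

The last step is a union bound over the customer who begins the busy period. Summing over $i$ finishes the proof. ∎

In the next two lemmas we consider the M|G|$m$ queue with $\lambda=1$. This is no restriction, since they are uniform in $G$. Let $\tau$ be the time at which the first busy period empties or reaches $K$, and let $L$ be the number of events in $[0,\tau]$. Under FCFS, a customer's departure time does not depend on later arrivals. Inserting a customer or lengthening a service makes no departure earlier, by the Kiefer–Wolfowitz recursion (Asmussen 2003, Chap. XII).

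We use two further known facts.

- *Random assignment* (Wolff 1987). Hand out one sequence of service times in the order in which services begin. Then the FCFS queue never holds more customers than a system in which each arrival is assigned to a separate line for one of the servers.
- *Ballot theorem* (Takács 1967). A compound Poisson process $X$ with positive jumps satisfies $P(X(v)\le v\text{ for all }v\le t\mid X(t))=(1-X(t)/t)^+$.

**Lemma A2.** *There are numbers $\ell$ and $\kappa$, not depending on $G$, with $K\le\ell\le K^C$ and $\kappa\ge K^{-Cm}$, such that the following holds.*

*(i) Start an M|G|$j$ queue, $1\le j\le m$, with any customers whose service times are given. Let $R$ be the time at which the last of them leaves. With probability at least $\kappa$, the queue is empty or holds at least $K$ customers at some time in $[0,R+\ell]$.*

*(ii) For all $n$ we have $P(L>n)\le e^{CK^2}n^{-1/3}$.*

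*Proof.* Put $\bar G=1-G$, $\rho(u)=\mathbf E[\min(s,u)]$ and $w=32K^2$. Call a customer *new* if it arrives after time $0$, and let $\Pi(u)$ count the new arrivals up to time $u$.

The law of the queue is unchanged if each server draws the service times of new customers from its own independent sequence. Let $\nu_i(u)$ be the number of partial sums of the $i$th sequence that do not exceed $u$. The number of customers at time $u$ is then at least

$$\Pi(u)-\nu_1(u)-\dots-\nu_j(u),\tag{4}$$

and these terms are independent. For $u\ge32K$ we distinguish two cases.

*High load: $\rho(u)\ge16m$.* Wald's identity for the times truncated at $u$ gives $\mathbf E[\nu_i(u)]\le2u/\rho(u)\le u/(8m)$. So $\sum_i\nu_i(u)\le u/4$ with probability at least $1/2$. Also $\Pi(u)\ge u/2$ with probability at least $1/2$. By (4), from any initial state the queue holds at least $K$ customers at time $u$ with probability at least $1/4$.

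*Low load: $\rho(u)<16m$.* Here $\bar G(32K)\le\rho(32K)/(32K)\le m/(2K)\le1/2$. Fix any time $R\le u$. Let $a_1<a_2<\dots$ be the ages at time $R$ of the new customers who have arrived, and let $s_1,s_2,\dots$ be their service times. Put $a_i=0$ for $i\le0$. Let $F_R$ be the event that $s_i\le a_{i-K}+32K$ for all $i$. We have $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\mathbf E[\sum_i\bar G(a_i)]=\rho(R)$. Jensen's inequality therefore gives

$$P(F_R)\ge\exp\{-2K\bar G(32K)-2\rho(R)\}\ge e^{-33m}.$$

While the queue stays below $K$, every customer starts service before $K$ further customers have arrived. If it stays below $K$ until time $R$ and $F_R$ occurs, then each new customer has at most $32K$ units of work left at time $R$. Together they have at most $w$.

*Proof of (i).* Take $u=\max(R,32K)$. Under high load we are done, provided $\ell\ge32K$. Under low load, the Markov property at time $R$ reduces the claim, at the price of a factor $e^{-33m}$, to an initial state with total work at most $w$.

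Put $k=2w$ and $t=jk^2$, and let $\Sigma_l$ be a sum of $l$ independent service times. By the central limit theorem there is an absolute $\pi_0>0$ such that a Poisson variable $Y$ with mean $k^2$ satisfies $P(Y\le k^2)\ge\pi_0$ and $P(Y\ge k^2+2k)\ge\pi_0$.

Suppose first that $P(\Sigma_{k^2}\le t-w)\ge1/2$. By monotonicity we may start with one job of length $w$ at each server. Assign new customers uniformly at random, which yields $j$ independent single server queues. Let $X$ be the input of work to one of them, read backwards from time $t$. That queue is empty at time $t$ if $X(t)\le t-w$ and $X(v)\le v$ for all $v\le t$. By the ballot theorem this has probability at least $(\pi_0/2)(w/t)$. So the FCFS queue is empty at time $t$ with probability at least $(\pi_0w/(2t))^j$.

Suppose instead that $P(\Sigma_{k^2}>t-w)>1/2$. Since $t-w\ge kw$, splitting the sum into $k$ blocks gives $P(\Sigma_k>w)\ge1/(2k)$. Hence $P(\Sigma_{k^2+k}>t)\ge1/(4k)$. With probability at least $(\pi_0/(4k))^j$, we thus have $\nu_i(t)<k^2+k$ for all $i$ and $\Pi(t)\ge j(k^2+2k)$. Then (4) is at least $K$ at time $t$. This proves (i) with $\ell=mk^2$.

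*Proof of (ii).* Put $u=n^{1/3}$. We may assume $u\ge2w$, as the claim is trivial otherwise. Under high load, $P(\tau>u^2)\le(3/4)^{\lfloor u\rfloor}$.

Under low load, start the queue empty and clear it whenever it reaches $K$. Its busy periods are independent copies of ours. For $R\le u$, it is empty at time $R+w$ if $F_R$ occurs and nobody arrives in $(R,R+w]$. The expected number of busy periods begun by time $u$ equals the expected time spent empty, so it is at least $(u-w)e^{-33m-w}$. It is also at most $1/P(\tau>u)$, the expected index of the first busy period longer than $u$.

In both cases $P(\tau>u^2)\le e^{CK^2}/u$. On $\{\tau\le u^2\}$ we have $L\le2+2\Pi(u^2)$, which exceeds $u^3$ with probability at most $4/u$. ∎

Call an interval $(a,b]$ with $0\le a<b<\tau$ a *loop* if exactly the same customers are present at times $a$ and $b$. Call a customer *essential* if it arrives in $(0,\tau]$ but in no loop. Let $Z$ be the number of essential customers.

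**Lemma A3.** *For $0<\xi<1$ we have $P\big(Z>K^{Cm^2}\log^{m+1}(e/\xi)\big)\le\xi$.*

*Proof.* We first exclude three events, each of probability at most $\xi/3$.

First, by Lemma A2(ii) we may assume $L\le n$, for an $n$ with $\log n\le CK^2\log(e/\xi)$.

Second, a Poisson variable with mean $\ell$ exceeds $x$ with probability at most $e^{2\ell-x}$. Apply this to the window of length $\ell$ after each of the first $n$ arrivals. We may then assume that no subinterval of $[0,\tau]$ of length at most $\ell$ contains more than $H=1+2\ell+\log(3n/\xi)$ arrivals. Note that $H\ge K$.

Third, consider the time of one of the first $n$ events, and a set $U$ of fewer than $m$ customers then in service. Define an *auxiliary queue* with $m-|U|$ servers. It starts at this time with the customers outside $U$ and receives all later arrivals. It agrees with the true queue outside $U$ for as long as all of $U$ remain in service.

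Let $\sigma_0$ be its starting time. Given $\sigma_g$, let $R_g$ be the last departure time, in the auxiliary queue, of the customers present at $\sigma_g$ (with $R_g=\sigma_g$ if there are none). Put $\sigma_{g+1}=R_g+\ell$. These are stopping times if service times are revealed on arrival. By Lemma A2(i), the auxiliary queue has emptied or reached $K$ by time $\sigma_M$, except with probability $(1-\kappa)^M$. There are at most $2^mn$ auxiliary queues. With $M=\lceil\kappa^{-1}\log(3\cdot2^mn/\xi)\rceil$ we may assume that all of them have done so.

The rest of the argument is deterministic. For a set $U$ of customers, let $I_U$ be the interval of times in $[0,\tau)$ at which all of $U$ are in service. Let $z_j$ be the largest number of essential customers arriving in the interior of an $I_U$ with $|U|=m-j$. Then $Z\le z_m+1$. Also $z_0\le K$, because all arrivals wait while the same $m$ customers are in service.

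Let $j\ge1$ and $|U|=m-j$. Any two times in $I_U$ at which only $U$ is present enclose a loop. The essential arrivals in $I_U$ therefore lie in at most two pieces, one at each end of $I_U$, during which some customer outside $U$ is always present. Each piece begins at an event. The auxiliary queue started there is nonempty and below $K$ throughout the piece. So the piece is covered by its intervals $[\sigma_g,\sigma_{g+1})$ with $0\le g<M$.

Within the piece, consider one such interval, and let $v$ be the customer whose departure defines $R_g$. We count the essential arrivals in three parts.

- From $\sigma_g$ up to and including the first time at which $v$ is in service, there are at most $K$ arrivals, since none of them can leave in that time.
- Later arrivals before $R_g$ lie in the interior of $I_{U\cup\{v\}}$, so at most $z_{j-1}$ of them are essential.
- In $[R_g,\sigma_{g+1})$ there are at most $H$ arrivals.

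Hence $z_j\le2M(K+z_{j-1}+H)$, and by induction $z_m\le(6M)^mH$. Finally $M\le K^{Cm}\log(e/\xi)$ and $H\le K^C\log(e/\xi)$. ∎

**Proof of Theorem 4.** Let $E_T$ be the event that the first busy period overflows by time $T$, and let $f(\lambda)$ be its probability. The customers arriving in $(0,T]$, marked with their service times, form a Poisson process of finite intensity. Inserting a customer preserves $E_T$. Call a customer *pivotal* if $E_T$ occurs but fails once that customer is deleted. Russo's formula for Poisson processes (Zuyev 1993; Last and Penrose 2017, Chap. 19) states that, for such an increasing event, $\lambda f'(\lambda)$ is the expected number of pivotal points.

A customer arriving after $\tau$ is not pivotal. Neither is a customer arriving in a loop $(a,b]$. To see this, delete it. The customers present at time $a$ are unaffected and keep the queue nonempty until $b$. The other arrivals in $(a,b]$ leave no later than before, hence by time $b$. So the state at time $b$ is unchanged, and the overflow still occurs.

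Thus $\lambda f'(\lambda)\le\mathbf E[Z\mathbf 1_{E_T}]$. Write $\zeta(\xi)$ for the quantile bound in Lemma A3. As $\zeta$ is decreasing,

$$\lambda f'(\lambda)\le\int_0^{f(\lambda)}\zeta(\xi)\,d\xi\le\big(f(\lambda)+\delta\big)\,\frac1\delta\int_0^\delta\zeta(\xi)\,d\xi .$$

The substitution $\xi=\delta e^{-x}$ bounds the last average by

$$\zeta(\delta)\int_0^\infty(1+x)^{m+1}e^{-x}dx\le e\,(m+1)!\,\zeta(\delta).$$

This is at most $S$ after enlarging $C$, because $m<K$. Therefore $d\log(f+\delta)/d\log\lambda\le S$ for all $\lambda$ and $T$. Integrate from $\lambda$ to $\gamma\lambda$ and let $T\to\infty$. ∎

**Proof of Theorem 5.** Take $\lambda=1$ and put $\delta'=\delta/5$. Let $S\ge1$ be the exponent of Theorem 4 for $\delta'$. Put $\eta=\varepsilon/(6S)$ and $\gamma=(1+\eta)/(1-\eta)$, so that $\gamma^S\le1+\varepsilon$. By Lemma A2(ii) there is an $n\ge K$ with $\log n\le CK^2\log(e/\delta)$ such that $p_K-p_{K,n}\le\delta'$ for every service time distribution and every arrival rate. Choose

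$$h=\frac{\eta^2}{64\log(2n/\delta')},\qquad u_0=\frac{\delta'}{n^2},\qquad B\text{ minimal with }v_B\ge\frac{3n}{\delta'} .$$

Put $s^*=\min(s,v_B)$. Couple $s$ with the time $\tilde s$ needed to descend the ladder from the rung $i$ for which $s^*\in(v_{i-1},v_i]$. Given $i$, the variable $(\tilde s-v_i)/(v_i+u_0)$ has the form $\sum_lw_l(Y_l-1)$. Here the $Y_l$ are independent standard exponentials, $0\le w_l\le h$ and $\sum_lw_l\le1$.

Since $\mathbf E[e^{x(Y_l-1)}]\le e^{x^2}$ for $|x|\le1/2$, Chernoff's bound shows that this variable exceeds $\eta/4$ in modulus with probability at most $2e^{-\eta^2/(64h)}=\delta'/n$. Moreover $0\le v_i-s^*\le h(s^*+u_0)$. Hence, outside an event of probability $3\delta'$, we have for all $k\le n$

$$|\tilde s_k-s_k^*|\le\eta(s_k^*+u_0),\qquad t_k\ge nu_0,\qquad A_n<v_B/3.\tag{5}$$

When (5) holds, two applications of Lemma A1 with $\Delta=\eta u_0$ give

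$$\varphi\big((1+\eta)t,(1-\eta)s^*\big)\le\varphi(t,\tilde s)\le\varphi\big((1-\eta)t,(1+\eta)s\big).$$

On the left, $s^*$ may be replaced by $s$, because $(1+\eta)A_n<(1-\eta)v_B$. We rescale time, take expectations and remove the horizon to obtain

$$p_K(1/\gamma)-4\delta'\le\tilde p\le p_K(\gamma)+4\delta'.$$

Theorem 4 shows that $p_K(\gamma)$ and $p_K(1/\gamma)$ are both within $\varepsilon(p_K(1)+\delta')$ of $p_K(1)$. This gives the error bound.

Finally, $B=\mathcal O(S^2\varepsilon^{-2}K^4\log^2(e/\delta))$, and the chain has at most $K(B+1)^m$ transient states. Gaussian elimination gives the operation count. ∎

## APPENDIX B

**Proof of Corollary 2.** The rounded network has at most $(n+1)^{2J+1}(B+4)^{c+1}$ states. Each has at most $(J+1)(B+3)^2$ outcomes, and a successor is found in $\mathcal O(c\log B)$ operations. Step 1 therefore takes

$$\mathcal O\big(c^2(n+1)^{2J+1}(B+4)^{c+3}\log B\big)\tag{6}$$

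operations, including the cumulative tables for Step 2. One sample needs at most $n$ steps of the chain, each drawn by binary search, and at most $n$ events of the exact network. As $J\le c$ and $B=\mathcal O(h^{-1}\log(n/(h\delta)))$, both parts follow from Theorem 1. ∎

**Proof of Theorem 6.** We reduce from PARTITION and VERTEX COVER, which are NP-complete (Garey and Johnson 1979).

*(i)* Let $a_1,\dots,a_r$ be positive integers with sum $2a$. The question is whether some subset sums to $a$. Put $M=2a+1$ and $q=2^{-2r-4}$. Let $4r$ customers arrive at time $0$, in $r$ blocks with service times

$$\xi_iM,\quad a_i,\quad\xi_i'M,\quad M\qquad(i=1,\dots,r),$$

where the $\xi_i$ and $\xi_i'$ are independent Bernoulli variables with mean $q$. All later customers arrive at time $rM+a-1/2$. Take $K=4r+1$ and $n=K+2(4r-2)$.

By (1), $\varphi=1$ exactly when at most $4r-2$ services have ended at the second arrival time. This means that both servers receive at least $rM+a$ units of work from the first batch. To comply with Assumption 1, replace zero service times by $1/(8r)$. This raises the smaller load by at most $1/4$ and does not change $\varphi$.

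Suppose both servers have received the same number of jobs of length $M$ before block $i$. If $(\xi_i,\xi_i')=(0,1)$, then $a_i$ goes to the less loaded server. If $(\xi_i,\xi_i')=(1,0)$, it goes to the other one. In both cases each server receives one more job of length $M$. Every split of the $a_i$ can be produced in this way. So if a partition exists, then $p_{K,n}\ge q^r(1-q)^r\ge q^r/2$.

Conversely, suppose $\varphi=1$ and at most $r$ of the Bernoulli variables equal one. Each server needs at least $r$ jobs of length $M$, so each has exactly $r$, and the $a_i$ are split evenly. So if no partition exists, then $p_{K,n}\le4^rq^{r+1}=q^r/16$. With $\delta=q^r/16$ the algorithm separates the two cases.

*(ii)* Take a graph with $r$ vertices, none isolated, and a number $1\le k<r$. We may assume that $r$ is large. Each vertex is a station. Customers arrive at rate one and start at a uniformly chosen station. After each service they leave with probability $1/2$, and otherwise move to a uniformly chosen neighbour. A service is long, of length $1/\sigma$, with probability $q=2^{-r^2}$. Otherwise it is short, of length $\sigma=2^{-r^4}$. We may draw each customer's route in advance without changing the law of the network.

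For a set $U$ of stations, let $Y_U$ be the number of visits that a route makes before it enters $U$ or ends. Let $X_U$ indicate that it ends without entering $U$. Then $\mathbf E[X_U]=\mathbf E[Y_U]/2$. Put $v=1-k/r+1/(2r^2)$. If $U$ is a vertex cover of size $k$, then $\mathbf E[Y_U]=v-1/(2r^2)$. If $|U|\le k$ and $U$ misses an edge, then $\mathbf E[Y_U]\ge v+1/(2r^2)$.

Set $M=4r^{10}$, $n=M(1+v)$ and $K=M(1-v/2)$. Except with probability $\mathcal O(n^2\sigma)$, we have $A_n<1/\sigma$ and $t_1,\dots,t_n>n\sigma$. Let $\Sigma^Y$ and $\Sigma^X$ be the sums of $Y_U$ and $X_U$ over the first $M-1$ customers. The terms have geometric tails. For each $U$, both sums are therefore within $M/(8r^2)$ of their means, except with probability $Ce^{-r^6/C}$. All these exceptional probabilities are $o(q^k/r)$.

Suppose $U$ is a cover of size $k$. With probability at least $q^k/r$, the first service at each station of $U$ is long and the first customer enters $U$. Outside the exceptional events the network then stays nonempty up to arrival $M$, with $Q_M\ge M-\Sigma^X\ge K$ and at most $M+\Sigma^Y\le n$ events. So $p_{K,n}\ge q^k/(2r)$.

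Suppose there is no such cover. Let $U$ be the set of stations with a long service among their first $n$. It is independent of the routes, and $P(|U|>k)\le(rnq)^{k+1}=o(q^k/r)$. Assume that $|U|\le k$ and that no exceptional event occurs.

Let arrival $i$ be among the first $n$ events. The preceding gap is longer than $n\sigma$ and contains fewer than $n$ completions, so at its end no short service is in progress. Every earlier customer has thus left or is at a station of $U$. If $i\ge M$, at least $M+\Sigma^Y>n$ events have occurred, which is impossible. If $i<M$, then $Q_i\le M-\Sigma^X<K$. Hence $p_{K,n}=o(q^k/r)$. With $\delta=q^k/(16r)$ the algorithm separates the two cases. ∎
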